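# Counting Logit Fixed Points with One Monotone Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavin, Cao and Paarporn determined the number of fixed points of the logit dynamics in two-strategy normal-form population games. Only coordination games can have more than one, and the extra fixed points appear at a rationality level given by an equation in the Lambert $W$ function. We give a short, self-contained proof of this theorem. It rests on the fact that $N(x)=x-x(1-x)\ln\frac{x}{1-x}$ is an increasing bijection of $(0,1)$. One derivative then gives the count for all such games and all rationality levels. The Lambert equation reduces to $N(x)=p$, where $p$ is the mixed Nash equilibrium. The same computation gives the stability of the fixed points and their monotone convergence as rationality grows.

## I. Introduction

In an evolutionary game, a rule for individual decisions induces a differential equation for the whole population [1]. Under the logit rule, agents favor better strategies to a degree set by a rationality level $\beta\ge0$. The resulting fixed points solve a transcendental equation, so even their number requires an argument.

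For two-strategy normal-form games, Gavin, Cao and Paarporn [2, Theorem 4.2] found this number for every $\beta$, together with an implicit equation for the level at which it changes. Their proof starts from the classification of the real branches of the $r$-Lambert function [3]. It then studies the endpoint signs, stationary points and roots of two auxiliary functions of $\beta$ in four parameter regimes.

Parts of the result have earlier, elementary treatments. Kianercy and Galstyan [4] used a tangency condition to find the parameter region with three fixed points, and discussed their stability. Leonardos, Sakos, Courcoubetis and Piliouras [5, Theorem 1] obtained the count, the stability and a unique threshold for coordination games with a strictly risk-dominant strategy. They locate the fixed points relative to two turning points that move with $\beta$. Paarporn [6, Theorem 3.1] obtained the count and the monotonicity of the fixed points for those games, without an equation for the threshold. That proof compares a line with a $\beta$-dependent curve that is first concave and then convex.

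Our contribution is a shorter proof of the whole theorem of [2], including its implicit equation. We study a single graph that does not depend on $\beta$. The sign of its slope is that of $p-N(x)$, where $p$ is the zero of the payoff difference and $N$ does not depend on the game. The monotonicity of $N$ then supplies the count, the existence and uniqueness of the threshold, and the choice of Lambert branch. No turning point or tangency has to be followed as $\beta$ varies, and only the definition of $W$ is used.

Two ingredients come from earlier work. Solving the equilibrium condition for the noise level is a familiar device, used for example in [7]. Also, $N$ is the intercept of a tangent to the logistic curve, and such intercepts are used in [4, Appendix A] to decide which games can have several rest points. The proof below combines these two ideas in identity (5).

Sections II and III set up the model. Section IV derives the identity and states the theorems, Section V gives an example, and Section VI concludes. The theorems are proved in the Appendix.

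## II. Preliminaries

A population of unit mass plays the game with payoff matrix
$$A=\begin{bmatrix}R&S\\T&P\end{bmatrix}.$$
Let $x\in[0,1]$ be the share using strategy 1. Following [2], put $\delta_{SP}=S-P$, $\delta_{RT}=R-T$ and $m=\delta_{RT}-\delta_{SP}$. The payoff advantage of strategy 1 is
$$g(x)=\delta_{RT}\,x+\delta_{SP}(1-x)=mx+\delta_{SP}.$$

The games with $(\delta_{SP},\delta_{RT})\neq(0,0)$ fall into four quadrants:

- $\mathcal Q_{\rm I}$: $\delta_{SP},\delta_{RT}\ge0$ (strategy 1 is dominant);
- $\mathcal Q_{\rm II}$: $\delta_{SP}<0<\delta_{RT}$ (coordination);
- $\mathcal Q_{\rm III}$: $\delta_{SP},\delta_{RT}\le0$ (strategy 2 is dominant);
- $\mathcal Q_{\rm IV}$: $\delta_{RT}<0<\delta_{SP}$ (anti-coordination).

When $m\ne0$, set $p=-\delta_{SP}/m$, so that $g(x)=m(x-p)$. The games with $0<p<1$ form $\mathcal Q_{\rm II}$ when $m>0$ and $\mathcal Q_{\rm IV}$ when $m<0$, and $p$ is their mixed Nash equilibrium. In $\mathcal Q_{\rm II}$, the sign of $\frac12-p$ is that of $\delta_{RT}+\delta_{SP}$.

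On $[-1/e,0)$, the real Lambert branches $W_0$ and $W_{-1}$ are by definition the inverses of $w\mapsto we^w$ restricted to $[-1,0)$ and to $(-\infty,-1]$, respectively [8].

## III. Problem Description

The logit dynamics at rationality level $\beta\ge0$ are
$$\dot x=f(x)=\frac{e^{\beta g(x)}}{1+e^{\beta g(x)}}-x. \tag{1}$$
The problem is to find the size of $\mathcal S^*=\{x\in[0,1]:f(x)=0\}$. Since $f(0)>0>f(1)$, all fixed points are interior. They are therefore the solutions of
$$L(x)=\beta g(x),\qquad\text{where } L(x):=\ln\frac{x}{1-x}. \tag{2}$$

## IV. Analysis

The high-rationality behavior is the simplest to state. The limits below are those of [2, Theorem 4.1]. Monotonicity was observed numerically in [2], and several cases of it appear in [6].

**Theorem 4.1 (Limits of the Fixed Points).** *As $\beta\to\infty$, the fixed point of (1) tends monotonically to $1$ in $\mathcal Q_{\rm I}$, to $0$ in $\mathcal Q_{\rm III}$, and to $p$ in $\mathcal Q_{\rm IV}$. In $\mathcal Q_{\rm II}$, once there are three fixed points, they tend monotonically to $0$, $p$ and $1$.*

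*Proof.* See Appendix A.

The main result, Theorem 4.2, does not rely on this statement. Its proof consists of the next subsection and Appendix B.

### A. Fixed Points Location as a Level Set

If $\beta m=0$, then (2) reads $L(x)=\beta\delta_{SP}$ and has exactly one solution.

Let $\beta m\neq0$. The state $\frac12$ solves (2) if and only if $p=\frac12$. Any other state solves (2) if and only if
$$\tau(x):=\frac{x-p}{L(x)}=\frac1{\beta m}. \tag{3}$$

To find the shape of $\tau$, define $N(x):=x-x(1-x)L(x)$. Since $L'(x)=1/(x(1-x))$, we have for $x\neq\frac12$
$$N'(x)=(2x-1)L(x)>0, \tag{4}$$
$$\tau'(x)=\frac{p-N(x)}{x(1-x)L(x)^2}. \tag{5}$$

Moreover $N(0^+)=0$, $N(\frac12)=\frac12$ and $N(1^-)=1$. Thus $N$ is an increasing bijection of $(0,1)$ that fixes $\frac12$. For $0<p<1$ we may therefore put
$$x_r:=N^{-1}(p).$$

Exchanging the names of the two strategies replaces $(x,p)$ by $(1-x,1-p)$ and preserves $m$. It also preserves $x_r(1-x_r)$, because $N(1-x)=1-N(x)$. It is therefore enough to describe $\tau$ for $p\le\frac12$.

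**Lemma 4.1 (Shape of $\tau$).** *For $p\le\frac12$, the function $\tau$ behaves as follows. Each arrow denotes a continuous, strictly monotone passage between the indicated values or limits.*

| | on $(0,\frac12)$ | on $(\frac12,1)$ |
|---|---|---|
| $p\le0$ | $0\searrow-\infty$ | $+\infty\searrow0$ |
| $0<p<\frac12$ | $0\nearrow x_r(1-x_r)\searrow-\infty$, with peak at $x_r$ | $+\infty\searrow0$ |
| $p=\frac12$ | $0\nearrow\frac14$ | $\frac14\searrow0$ |

*Proof.* By (5), $\tau$ increases where $N<p$ and decreases where $N>p$, which gives the arrows. At $0$ and $1$ we have $|L|\to\infty$, so $\tau\to0$. At $\frac12$ the function $L$ passes from negative to positive. Hence $\tau(\frac12^\pm)=\pm\infty$ if $p<\frac12$, while $\tau(\frac12^\pm)=1/L'(\frac12)=\frac14$ if $p=\frac12$. In the second row, $N(x_r)=p$ rearranges to $\tau(x_r)=x_r(1-x_r)$. ∎

### B. Quantity of Fixed Points

Counting fixed points now amounts to cutting the graph of $\tau$ with a horizontal line. This gives [2, Theorem 4.2], along with the expression (6) for its threshold.

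**Theorem 4.2 (The Number of Fixed Points).** *Let $\beta\ge0$.*

1. *In $\mathcal Q_{\rm I}\cup\mathcal Q_{\rm III}\cup\mathcal Q_{\rm IV}$, we have $|\mathcal S^*|=1$.*

2. *In $\mathcal Q_{\rm II}$ with $\delta_{RT}\ne-\delta_{SP}$, the number $|\mathcal S^*|$ is $1$ for $\beta<\beta_r$, is $2$ for $\beta=\beta_r$, and is $3$ for $\beta>\beta_r$, where*
$$\beta_r=\frac1{m\,x_r(1-x_r)}. \tag{6}$$
*Write $r=e^{\beta\delta_{SP}}$. If $\delta_{RT}>-\delta_{SP}$, then $\beta_r$ is the unique $\beta>0$ at which both sides of*
$$W_0(-re)=1-\frac{\beta m}2+\frac{\sqrt{\beta m(\beta m-4)}}2 \tag{7}$$
*are real and equal. If $\delta_{RT}<-\delta_{SP}$, the same is true of*
$$W_{-1}(-re)=1-\frac{\beta m}2-\frac{\sqrt{\beta m(\beta m-4)}}2. \tag{8}$$

3. *In $\mathcal Q_{\rm II}$ with $\delta_{RT}=-\delta_{SP}$, the number $|\mathcal S^*|$ is $1$ for $\beta\le-2/\delta_{SP}$ and is $3$ for $\beta>-2/\delta_{SP}$.*

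*Proof.* See Appendix B.

The two Lambert branches record the side of $\frac12$ on which the new fixed points appear.

### C. Stability of Fixed Points

The quantity $p-N(x)$ also decides stability. We recover the picture found in [4], [5] and in the simulations of [2].

**Theorem 4.3 (Stability for Every $\beta$).** *Consider (1) for any payoff matrix $A$ and any $\beta\ge0$.*

1. *A unique fixed point is globally asymptotically stable.*
2. *If there are three fixed points, the outer two are asymptotically stable and the middle one is unstable.*
3. *If there are two, one of them is $x_r$, which attracts on one side and repels on the other. The other is asymptotically stable.*

*Proof.* See Appendix C.

The stability criterion in [2, Theorem 4.4] amounts to $f'(x^*)\le0$. Read as a test for Lyapunov stability, it has exactly one exception: the point $x_r$ in part 3, where $f'$ vanishes.

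## V. Example

For $(\delta_{SP},\delta_{RT})=(-1,2)$ we have $m=3$ and $p=\frac13$. Solving $N(x)=\frac13$ gives $x_r\approx0.122$, and (6) gives $\beta_r\approx3.11$. At $\beta_r$, both sides of (7) are approximately $-0.139$. The relabeled game $(-2,1)$ has $x_r\approx0.878$ and the same threshold, at which both sides of (8) are approximately $-7.20$.

## VI. Conclusions

For two-strategy normal-form games, the number of logit fixed points and the equation for the bifurcation threshold both follow from (4) and (5). So do the limits, monotonicity and stability of the fixed points. The argument uses a one-dimensional state and an affine payoff difference, and makes no claim about games with more strategies or nonlinear payoffs.

## References

[1] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[2] R. Gavin, M. Cao, and K. Paarporn, "An analysis of logit learning with the r-Lambert function," arXiv:2409.05044, 2024.

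[3] I. Mező and Á. Baricz, "On the generalization of the Lambert W function," *Trans. Amer. Math. Soc.*, vol. 369, no. 11, pp. 7917–7934, 2017.

[4] A. Kianercy and A. Galstyan, "Dynamics of Boltzmann Q-learning in two-player two-action games," arXiv:1109.1528, 2011.

[5] S. Leonardos, I. Sakos, C. Courcoubetis, and G. Piliouras, "Catastrophe by design in population games: Destabilizing wasteful locked-in technologies," arXiv:2007.12877, 2020.

[6] K. Paarporn, "The madness of people: Rational learning in feedback-evolving games," in *Proc. European Control Conference*, 2024, pp. 311–316. arXiv:2311.02745.

[7] G. Yang, G. Piliouras, and D. Basanta, "Bifurcation mechanism design: From optimal flat taxes to improved cancer treatments," arXiv:1704.08754, 2017.

[8] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth, "On the Lambert W function," *Adv. Comput. Math.*, vol. 5, pp. 329–359, 1996.

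## Appendix

### A. Proof of Theorem 4.1

If $m=0$, the fixed point is $L^{-1}(\beta\delta_{SP})$ and the claim is immediate. Otherwise, relabel so that $p\le\frac12$. Relabeling exchanges $\mathcal Q_{\rm I}$ with $\mathcal Q_{\rm III}$ and preserves the other two quadrants.

As $\beta$ grows, the level $1/(\beta m)$ tends monotonically to $0$ without changing sign. A solution of (3) on a monotone piece of $\tau$ therefore moves monotonically to the point where that piece has value or limit $0$. Lemma 4.1 identifies these points.

- For $p\le0$, the point is $1$ if $m>0$ (a game in $\mathcal Q_{\rm I}$) and $0$ if $m<0$ (a game in $\mathcal Q_{\rm III}$).
- For $0<p<\frac12$, the points are $0$, $p$ and $1$ if $m>0$, and only $p$ if $m<0$.
- For $p=\frac12$, the points are $0$ and $1$ if $m>0$, and (3) has no solution if $m<0$. In both cases $p$ itself is a fixed point for every $\beta$. ∎

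### B. Proof of Theorem 4.2

*The count.* When $\beta m=0$ there is one fixed point, as all three parts require. Otherwise, relabel so that $p\le\frac12$ and read the solutions of (3) from Lemma 4.1.

- If $p\le0$, every nonzero level is attained once.
- If $0<p<\frac12$, every negative level is attained once. A positive level is attained once, twice or three times according as it is above, equal to or below $x_r(1-x_r)$.
- If $p=\frac12$, levels in $(0,\frac14)$ are attained twice and no other level is attained. The state $\frac12$ is one further fixed point.

Thus $|\mathcal S^*|=1$ unless $m>0$ and $p>0$, that is, unless the game lies in $\mathcal Q_{\rm II}$. This is part 1. Since the level is $1/(\beta m)$, the second case gives the count in part 2 with threshold (6). The third case gives part 3, because there $4/m=-2/\delta_{SP}$.

*The Lambert equations.* Take any game in $\mathcal Q_{\rm II}$, without relabeling. For $\beta>0$, the right sides of (7) and (8) are real exactly when $\beta m\ge4$. Each such $\beta$ can be written as
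$$\beta m=\frac1{x(1-x)}$$
for a unique $x\in(0,\frac12]$, which we use for (7), and for a unique $x\in[\frac12,1)$, which we use for (8).

Put $s=x/(1-x)$, so that $s+1/s=\beta m-2$. By the quadratic formula, the right side of the equation in question is $-s$. This number lies in $[-1,0)$ for (7) and in $(-\infty,-1]$ for (8). By the definition of the branches, the equation is therefore equivalent to $re=se^{-s}$. Taking logarithms and using $\delta_{SP}=-mp$ turns this into
$$1+s-\ln s=\beta mp.$$
Here $1+s=1/(1-x)$ and $\ln s=L(x)$. After multiplication by $x(1-x)$, the equation becomes
$$N(x)=p.$$

Its only solution is $x=x_r$, which lies on the same side of $\frac12$ as $p$. Hence (6) is the unique solution of (7) when $p<\frac12$, that is, when $\delta_{RT}>-\delta_{SP}$. It is the unique solution of (8) when $p>\frac12$, that is, when $\delta_{RT}<-\delta_{SP}$. ∎

### C. Proof of Theorem 4.3

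Since $f(0)>0>f(1)$, the function $f$ is positive to the left of a unique fixed point and negative to its right. This proves part 1.

In parts 2 and 3 the game lies in $\mathcal Q_{\rm II}$ and $\beta m>0$. Relabel so that $p\le\frac12$. At any fixed point, differentiating (1) gives $f'(x)=\beta m\,x(1-x)-1$. If $x\neq\frac12$, then (3) turns this into
$$f'(x)=\beta m\,\frac{p-N(x)}{L(x)}.$$
So fixed points in $(0,x_r)$ or $(\frac12,1)$ are asymptotically stable, and those in $(x_r,\frac12)$ are unstable.

Suppose there are three fixed points. Lemma 4.1 places the outer two in $(0,x_r)$ and $(\frac12,1)$. If $p<\frac12$, the middle one lies in $(x_r,\frac12)$. If $p=\frac12$, the middle one is $\frac12$, where $f'=\beta m/4-1>0$. This proves part 2.

Suppose there are two fixed points. Then $p<\frac12$, and they are $x_r$ and a point of $(\frac12,1)$, which is asymptotically stable by the above. Both $f(0)$ and $f(\frac12)$ are positive, and $x_r$ is the only zero of $f$ in $(0,\frac12)$. Hence $f>0$ on both sides of $x_r$, which proves part 3. ∎
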